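# Aggregated LP Relaxations for Buy-at-Bulk Facility Location: Tight Gaps for Partition Inequalities and Few Commodities

Claude

*Autonomous unpublished manuscript*

**Abstract** The known LP relaxations with small integrality gap for buy-at-bulk (connected) facility location keep a separate flow for every client. We ask how much of this is needed. Suppose that the clients of a rooted $n$-node metric instance are merged into at most $g$ commodities. Suppose also that the formulation, in design and edge-load variables, is strengthened by all inequalities derivable after shrinking the network to at most $q$ nodes. We prove that, for the best choice of commodities, the worst-case integrality gap is
$$\Theta\Big(\min\Big\{\log\frac{2n}{q},\ \frac{\log 2n}{\log 2g}\Big\}\Big)$$
for all $2\le q\le n$ and $1\le g\le n$. Thus $n^\epsilon$ commodities give gap $O(1/\epsilon)$, while a single commodity needs $\Omega(n)$ parts for a constant gap. On metrics that exclude a fixed minor or have bounded doubling dimension, one commodity and cut-set inequalities already give a constant gap.

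**Keywords** Buy-at-bulk network design · Facility location · Integrality gap · Partition inequalities

## 1 Introduction

A planner of an access network decides where to open facilities and how many cables of each type to lay on each link. The most economical integer program has variables for these decisions and one flow for all the traffic. Friggstad, Rezapour, Salavatipour and Soto [11] observe that the natural flow formulation has unbounded integrality gap, and they turn to a model with one flow per client. Computational work often takes another route, keeping the traffic aggregated and adding cutting planes that come from shrinking the network to a few nodes. We determine how far this second route can go.

In the problem of [11], we are given a complete graph $G=(V,E)$ on $n$ nodes with a metric $c$. There are facilities $F\subseteq V$ with opening costs $\mu_i\ge0$, and clients $D\subseteq V$ with positive integer demands $d_j$. The sets $F$ and $D$ may overlap, and a root $r\in F$ must be opened. Access cable $k\in[K]$ has positive integer capacity $u_k$ and price $\sigma_k>0$ per unit length. The prices $\sigma_k$ increase with $k$ and the ratios $\sigma_k/u_k$ decrease.

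A solution opens facilities, joins them by a core tree at price $M$ per unit length, and routes the clients to open facilities along a forest equipped with enough access cables. We write OPT for the least total cost. The case $M>\sigma_K$ is the connected problem BBCFL. The case $M=0$ is the unconnected problem BBFL with one prescribed facility. We allow every $M\ge0$.

### Previous Work

For a single sink, Talwar [21] proved a constant gap for an LP with one flow per client. Friggstad et al. [11] extended this, through the deep-discount cost model, to a gap of 234 with a core and $O(K)$ without one. Their appendix shows that their gap becomes unbounded if the client index is dropped from the core constraints. Constant approximations by other methods are due to Bley and Rezapour [5] for BBCFL and to Zhao and Xiao [22] for BBFL.

Cut-set and partition inequalities are standard tools in capacitated network design [1, 4]. The effect of merging commodities has been studied computationally [8, 14], and Rardin and Wolsey [19] describe the projection of the fully disaggregated formulation for uncapacitated fixed-charge flows. We know of no earlier tight worst-case bounds in terms of the number of parts or of commodities. The closest lower bounds are the expander examples of Leighton and Rao [16] for the cut condition, and of Li [17] for a strengthened capacitated $k$-median LP.

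### Our Results

A *grouping* $\mathcal A$ is a partition of $D$ into *commodities*. In Sect. 2.1 we define a relaxation $\mathrm{LP}(\mathcal A,q)$ with variables for the design and for the load of each commodity on each edge and cable type. It contains every inequality that remains valid after $V$ is shrunk to at most $q$ nodes. Logarithms are binary, and all hidden constants are absolute.

**Theorem 1** *Consider any instance, with any $K$ and any $M\ge0$.*

*(a) For every $2\le q\le n$ and every grouping $\mathcal A$, the gap of $\mathrm{LP}(\mathcal A,q)$ is $O(\log(2n/q))$.*

*(b) For every $1\le g\le n$ there is a grouping $\mathcal A$ with at most $g$ commodities, depending on the instance, for which the gap of $\mathrm{LP}(\mathcal A,2)$ is $O(\log 2n/\log 2g)$.*

One might hope that using many parts and many commodities together beats both bounds. In the worst case it does not.

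**Theorem 2** *For every large $n$ there is one $n$-node instance on which, for all $2\le q\le n$, all $1\le g\le n$ and all groupings $\mathcal A$ with at most $g$ commodities, the gap of $\mathrm{LP}(\mathcal A,q)$ is $\Omega(\min\{\log(2n/q),\log 2n/\log 2g\})$. It can be taken to be a BBCFL or BBFL instance with $K=1$, or a single-sink instance with $K=2$.*

Call a metric *$\beta$-decomposable* if, for every $\Delta>0$, it has a random partition into sets of diameter at most $\Delta$ such that each ball of radius $\Delta/\beta$ lies in one set with probability at least $1/2$.

**Theorem 3** *If $c$ is $\beta$-decomposable, where $\beta\ge1$, then the gap of $\mathrm{LP}(\{D\},2)$ is $O(\beta)$.*

Shortest-path metrics of graphs with no complete minor on $m$ nodes have $\beta=O(\log m)$ [9], and metrics of doubling dimension $m$ have $\beta=O(m)$ [13]. In particular, the gap is constant on planar networks.

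These theorems measure the strength of the relaxations. We make no claim about the time needed to solve them.

## 2 Upper Bounds on General Metrics

### 2.1 IP Modeling

The variables $x_e^k$ and $z_e$ count the access cables of type $k$ and the core cables on edge $e$. The variable $y_i$ indicates that facility $i$ is open. For $A\in\mathcal A$, the variable $\ell^A_{e;k}$ is the capacity of type $k$ on $e$ that is reserved for $A$.

We extend $d$ and $y$ by zero to all of $V$, and write $\delta(S)$ for the set of edges leaving $S$. For an edge vector $w$, let $c(w)=\sum_ec_ew_e$. The objective is
$$C=\sum_i\mu_iy_i+M\,c(z)+\sum_k\sigma_k\,c(x^k).$$

Let $\mathcal P$ be a partition of $V$, and let $G/\mathcal P$ be the multigraph obtained by contracting each part. A nonnegative vector $(x,y,z,\ell)$ is *$\mathcal P$-feasible* if $x$ and $z$ are integral, $y$ is binary, $y_r=1$,
$$\sum_{A}\ell^A_{e;k}\le u_kx^k_e\qquad\forall e,k,\tag{1}$$
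and the following two conditions hold in $G/\mathcal P$.

- Each commodity $A$ can send its demands to parts containing an open facility by a flow that puts at most $\sum_k\ell^A_{e;k}$ on each edge $e$.
- The core cables connect every part containing an open facility to the part of $r$.

The relaxation $\mathrm{LP}(\mathcal A,q)$ minimizes $C$ subject to every linear inequality that, for some $\mathcal P$ with at most $q$ parts, holds for all $\mathcal P$-feasible vectors. Its *gap* is OPT divided by its value. A true solution gives a vector that is $\mathcal P$-feasible for every $\mathcal P$, so the gap is at least 1.

For $A\in\mathcal A$, $S\subseteq V$ and $0\le p\le K$, the partition $\{S,V\setminus S\}$ yields the *cut-set inequalities*
$$\sum_{e\in\delta(S)}\sum_{k\le p}\ell^A_{e;k}+d(A\cap S)\Big[\sum_{k>p}x^k(\delta(S))+y(S)\Big]\ge d(A\cap S),\tag{2}$$
$$\sum_{e\in\delta(S)}\sum_{k\le p}\ell^A_{e;k}+d(A\cap S)\Big[\sum_{k>p}x^k(\delta(S))+z(\delta(S))\Big]\ge d(A\cap S)\quad\text{if }r\notin S.\tag{3}$$
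Indeed, each bracket is a nonnegative integer. If it vanishes, then $S$ has no open facility and its demand must leave on cables of type at most $p$. By the max-flow min-cut theorem, (2) with $p=K$ already guarantees the fractional flows of the natural formulation.

### 2.2 Rounding Algorithm

Let $(x,y,z,\ell)\ge0$ have cost $C$ and satisfy (1)–(3) and $y_r\ge1$. We write $B(v,t)$ and $B^\circ(v,t)$ for the closed and open balls. To *pack* a family of balls means to scan them by nondecreasing radius and keep each one that is disjoint from those already kept.

**Preprocessing Phase** Let $f(t)=\min_k\sigma_k(1+t/u_k)$ for $t\ge1$, and $f(t)=tf(1)$ for $0\le t\le1$. This is essentially the deep-discount cost of [11]. It is concave, increasing and unbounded. An integer load $t$ can be cabled at price at most $f(t)$ per unit length, and $f(u_k)\le2\sigma_k$.

Define $U$ by $f(U)=M$. For $0\le t\le\max\{d(V),u_K,U\}$ we can write $f(t)=\sum_ba_b\min\{t,b\}$, with finitely many thresholds $b\ge1$ and coefficients $a_b\ge0$. For any $b>0$ put
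$$w^b_e=\sum_k\min\{u_k,b\}\,x_e^k+\min\{U,b\}\,z_e .$$
Then
$$\sum_ba_b\,c(w^b)\le2C,\qquad\text{and}\qquad \frac MU\,c(w^U)\le2C\ \text{ if }U>0.\tag{4}$$
The second bound uses $(M/U)\min\{t,U\}\le f(t)$.

Let $\theta_y(v)$ be the least $t\ge0$ with $y(B(v,t))\ge1/2$. Let $\rho_b(v)$ be the least $t\ge0$ with $d(B(v,t))\ge b$, or $\infty$ if there is none. Define the 1-Lipschitz functions
$$R(v)=\min\big\{c(v,r),\max\{\theta_y(v),\rho_U(v)\}\big\},\qquad s_b(v)=\min\{R(v),\rho_b(v)\}.$$
By construction,
$$B^\circ(v,R(v))\text{ avoids }r\text{, and has }y\text{-mass}<\tfrac12\text{ or demand}<U.\tag{5}$$

**Facility Selection Phase** We use the filtering idea of [20]. Pack the balls $B(v,2R(v))$, $v\in V$, starting with $v=r$, and let $J_0$ be the set of centers kept. For $v\in J_0\setminus\{r\}$ we have $c(v,r)>2R(v)$. Hence $B(v,R(v))$ has $y$-mass at least $1/2$ and demand at least $U$.

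Open the cheapest facility in $B(v,R(v))$ for each $v\in J_0$, and call the resulting set $I$. It contains $r$, its opening cost is at most $2C$, and
$$c(v,I)\le5R(v)\qquad\forall v\in V.\tag{6}$$

**Core Network Phase** Install core cables on a minimum spanning tree of $I\cup J_0$.

**Access Network Phase** Goel and Post [12, Theorem 4.4] show that every single-sink instance has one routing tree that is within a factor 17 of optimal for all concave nondecreasing cost functions vanishing at 0. As in [22], we apply this with $I$ contracted to a sink. We then install the cheapest sufficient cables on the resulting forest.

### 2.3 Analysis

**Lemma 1** *If $S\subseteq B^\circ(v,R(v))$, then $w^b(\delta(S))\ge\frac12\min\{d(S),b\}$. If $r\notin S$ and $d(S)\ge U>0$, then $w^U(\delta(S))\ge U$.*

*Proof* Assume $d(S)>0$. Let $p$ be the number of types with $u_k<b$, and let $m=\min\{d(S),b\}$. Sum (2) over the commodities, apply (1), and multiply by $m/d(S)\le1$. This gives
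$$\sum_{k\le p}u_kx^k(\delta(S))+b\sum_{k>p}x^k(\delta(S))+m\,y(S)\ge m .$$
If $r\notin S$, then (3) gives the same inequality with $z(\delta(S))$ in place of $y(S)$. For the first claim, use the former when $y(S)<1/2$ and the latter when $d(S)<U$. By (5), one of these cases occurs. For the second claim, use the latter with $b=U$. □

The next lemma builds a Steiner forest from cut constraints that are known only near the terminals.

**Lemma 2** *Let $\emptyset\ne X\subseteq V$, $h=c(\cdot,X)$, $\kappa\ge1$ and $w\ge0$. Let each node $v$ of a set $J\subseteq V\setminus X$ have a radius $0\le\lambda_v\le h(v)/(2\kappa)$, with the balls $B(v,2\lambda_v)$ disjoint. Suppose that $w(\delta(S))\ge1$ whenever $B(v,\lambda_v)\subseteq S\subseteq B^\circ(v,h(v)/\kappa)$ for some $v\in J$. Then $\sum_v\lambda_v\le2c(w)$, and $J$ can be connected to $X$ by a forest of length at most $40\kappa\,c(w)$.*

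*Proof* Integrate $w(\delta(B(v,t)))\ge1$ over $t\in[\lambda_v,2\lambda_v)$ and sum over $v$. Each endpoint of an edge $e$ lies in at most one ball $B(v,2\lambda_v)$, and so accounts for at most $c_ew_e$. This proves the first claim.

Next, for each $u\notin X$, add $\frac{4\kappa}{h(u)}\sum_{e\ni u}c_ew_e$ to the weight of an edge from $u$ to a nearest node of $X$. The new vector $w'$ has $c(w')\le(1+8\kappa)c(w)$. We claim that $w'(\delta(S))\ge1$ whenever $S$ avoids $X$ and contains some $B(v,\lambda_v)$.

Choose $t$ uniformly in $[h(v)/(2\kappa),h(v)/\kappa)$. The hypothesis applies to $S\cap B(v,t)$. An edge $e=uu'$ that leaves this set at $u$ either leaves $S$ or satisfies $c(v,u)\le t<c(v,u')$. The latter requires $h(u)\le2h(v)$, and has probability at most $2\kappa c_e/h(v)\le4\kappa c_e/h(u)$. Taking expectations proves the claim.

Finally, take a minimum spanning tree of $J\cup X$ with $X$ contracted. Its length is $2\int_0^\infty N_t\,dt$, where $N_t$ counts the components not containing $X$ in the graph of edges of length at most $2t$. Give each such component $Q$ the moat $\bigcup_{v\in Q}B(v,t)$. These moats are disjoint and avoid $X$. All but at most $|\{v:\lambda_v>t\}|$ of them contain some $B(v,\lambda_v)$.

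If an edge $uu'$ leaves a moat at $u$, then $c(v,u)\le t<c(v,u')$ for a node $v\in J$ nearest to $u$. Hence $\int N_t\,dt\le\sum_v\lambda_v+2c(w')$, and the tree has length at most $(8+32\kappa)c(w)$. □

**Lemma 3** *Let $\Psi(y)=\sum_ba_b\sum_jd_js_b(j)$. The returned solution costs $O(C+\Psi(y))$.*

*Proof* If $M=0$, the core is free. Otherwise apply Lemma 2 with $X=\{r\}$, $J=J_0\setminus\{r\}$, $\kappa=1$, $\lambda_v=R(v)$ and $w=w^U/U$. Lemma 1 supplies the hypothesis. Adding the edges from the centers to their facilities, we see that the core has length at most $42c(w^U)/U$. By (4), it costs at most $84C$.

Now fix a threshold $b$ and let $h=c(\cdot,I)$. Call a client $j\notin I$ a *candidate* if $\rho_b(j)\le h(j)/10$. Pack the balls $B(j,2\rho_b(j))$ of the candidates, and let $J_b$ be the set of centers kept. By (6) and Lemma 1, we can apply Lemma 2 with $X=I$, $J=J_b$, $\kappa=5$, $\lambda_j=\rho_b(j)$ and $w=2w^b/b$. This connects $J_b$ to $I$ with length at most $400c(w^b)/b$.

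By (6), a candidate has $s_b(j)=\rho_b(j)$, so it lies within $4s_b(j)$ of $J_b$. Every other client has $h(j)\le\min\{10\rho_b(j),5R(j)\}\le10s_b(j)$. Attach each client to a nearest node of $I\cup J_b$. Under the cost function $\min\{t,b\}$, this routing costs at most
$$400c(w^b)+10\sum_jd_js_b(j).$$
The forest of the access phase is within a factor 17 of this bound for every $b$. Summing with weights $a_b$ and using (4) completes the proof. □

It remains to bound $\Psi$. Fix $b$, and abbreviate $s=s_b$ and $w=w^b$. Call a set *small* if it lies in $B^\circ(v,s(v)/3)$ for some $v$. If such a set contains $u$, then $s(u)>2s(v)/3$, so the set lies in $B^\circ(u,s(u))$. Together with (5), this gives:

> (S) Small sets avoid $r$. The union of the small sets containing a given node has demand less than $b$. If one of them has $y$-mass at least $1/2$, this demand is also less than $U$.

**Lemma 4** *Give each commodity a family of disjoint small sets. Let $\operatorname{depth}(j)=c(j,V\setminus Z)$ if $j$ lies in a set $Z$ of its own commodity's family, and $\operatorname{depth}(j)=0$ otherwise. Then $\sum_jd_j\operatorname{depth}(j)\le4c(w)$.*

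*Proof* Let $p$ be the number of types with $u_k<b$. Take $Z$ in the family of $A$. Put $\chi_Z=1$ if $y(Z)\ge1/2$, and $\chi_Z=0$ otherwise. For $t\ge0$ let $S_t=\{u:c(u,V\setminus Z)>t\}$. Using (2) if $\chi_Z=0$ and (3) if $\chi_Z=1$, we get
$$\tfrac12d(A\cap S_t)\le\sum_{e\in\delta(S_t)}\Big[\sum_{k\le p}\ell^A_{e;k}+d(A\cap Z)\Big(\sum_{k>p}x_e^k+\chi_Zz_e\Big)\Big].$$
Integrate over $t$ and sum over all pairs $(A,Z)$. The left side becomes $\frac12\sum_jd_j\operatorname{depth}(j)$.

An edge $e$ leaves $S_t$ at a given endpoint $u$ during an interval of length at most $c_e$, and only if $u\in Z$. Each commodity has at most one such $Z$. By (1) and (S), the corresponding brackets sum to at most $w_e$. So the right side is at most $2c(w)$. □

### 2.4 Proof of Theorem 1

#### 2.4.1 Many Parts

Let $(x,y,z,\ell)$ be feasible for $\mathrm{LP}(\mathcal A,q)$. Put $N=\lceil n/(q-1)\rceil$, so that $2\le N\le\min\{n,3n/q\}$, and let $\Lambda=32(1+\ln N)$. By Lemma 3 and (4), part (a) follows if we show, for each fixed $b$, that
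$$\sum_jd_js(j)=O(\Lambda)\,c(w).\tag{7}$$
We use cut-set inequalities at scales where balls have fewer than $N$ nodes, and one random $q$-partition inequality for all larger scales.

Let $\tau(v)>0$ be the least $t$ with $|B(v,t)|\ge N$. Pack the balls $B(v,\tau(v))$ and let $T$ be the set of centers kept. Then $|T|\le q-1$, and $c(v,T)\le2\tau(v)$ for all $v$. The function $\eta=\min\{s,\tau\}$ is 1-Lipschitz.

We use the random partition of Calinescu, Karloff and Rabani [6], with radii that vary from node to node in the spirit of [15]. Choose $\xi$ uniformly in $[1/8,1/4]$ and, independently, a uniformly random order of $V$. The *center* of $u$ is the first $v$ with $c(u,v)\le\xi\eta(v)$. Nodes with the same center form a *cluster*. If $v$ is the center of $u$, then $\eta(v)\le\frac43\eta(u)$.

**Lemma 5** *If $\eta(u)>0$, then $B(u,t)$ meets two clusters with probability at most $\Lambda t/\eta(u)$.*

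*Proof* We may assume $t\le\eta(u)/8$. If $B(v,\xi\eta(v))$ can meet $B(u,t)$, then $c(u,v)\le\eta(v)/4+\eta(u)/8$, and so $c(u,v)\le\eta(u)/2$. There are fewer than $N$ such nodes $v$, and each has $\eta(v)\ge\eta(u)/2$. List them by increasing $\xi_v=c(v,B(u,t))/\eta(v)$.

Suppose that $B(u,t)$ is split, and let $v$ be the first node in the random order whose ball meets it. Then $\xi_v\le\xi<\xi_v+2t/\eta(v)$. Moreover, $v$ precedes in the random order all nodes listed before it. For the $i$-th listed node, these two events together have probability at most $32t/(i\,\eta(u))$. Now sum over $i$. □

A cluster whose center has $\eta>0$ is small. Give the family of these clusters to every commodity. By Lemma 5, client $j$ has depth at least $\eta(j)/(2\Lambda)$ with probability at least $1/2$. So Lemma 4 yields
$$\sum_jd_j\eta(j)\le16\Lambda\,c(w).\tag{8}$$

Call a node $u$ *fine* if its center $v$ has $\tau(v)\le s(v)/24$. If $u$ is not fine, then $s(v)\le24\eta(v)$, and hence
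$$s(u)\le\tfrac{97}4\eta(v)\le33\eta(u).\tag{9}$$
If $u$ is fine, let $\pi(u)$ be a node of $T$ nearest to $v$, the same for the whole cluster. Here $\eta(v)=\tau(v)$ and $s(u)\ge\frac{95}4\tau(v)$, so
$$c(u,\pi(u))\le\tfrac94\tau(v)\le\min\{3\eta(u),\,s(u)/10\}.\tag{10}$$
Let $\mathcal P$ consist of the fibers of $\pi$ and the set of nodes that are not fine. It has at most $q$ parts.

For a fine client $j$, define $\phi_j(u)=(s(j)/5-c(j,\pi(u)))^+$ if $u$ is fine, and $\phi_j(u)=0$ otherwise. This function is constant on each part, and $\phi_j(j)\ge s(j)/10$ by (10). Its support $Z_j$ is small: a node $u\in Z_j$ has $c(j,u)<s(j)/5+s(u)/10$, which implies $c(j,u)<s(j)/3$.

For $e=uu'$, let $\hat c_e=0$ if $u$ and $u'$ share a cluster, and $\hat c_e=c_e+10\eta(u)+10\eta(u')$ otherwise. Lemma 5 gives $\mathbb E\,\hat c_e\le21\Lambda c_e$.

We also have $|\phi_j(u)-\phi_j(u')|\le\hat c_e$. When both ends are fine, this follows from (10). When $u\in Z_j$ and $u'$ is not fine, (9) gives
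$$\phi_j(u)\le s(j)/5\le0.3\,s(u)\le0.3\,(c_e+33\eta(u'))\le\hat c_e.$$
Up to symmetry, the only other case is that both values are zero.

Put $\chi_j=1$ if $y(Z_j)\ge1/2$, and $\chi_j=0$ otherwise.

**Lemma 6** *Let $(x',y',z',\ell')$ be $\mathcal P$-feasible, and let $w'$ be defined from it in the same way as $w$. Then*
$$\sum_{j\text{ fine}}d_j\phi_j(j)\big(1-(1-\chi_j)\,y'(Z_j)\big)\le2\sum_e\hat c_ew'_e .$$

*Proof* Decompose the flows in $G/\mathcal P$ into simple paths, so that client $j$ owns paths of total value $d_j$. Discard the clients with $\chi_j=0$ and $y'(Z_j)\ge1$, whose terms are nonpositive. If $\chi_j=1$, extend each path of $j$ along a simple core path to the part of $r$.

All paths of a remaining fine client $j$ now end where $\phi_j=0$. Thus $d_j\phi_j(j)$ is at most the sum, over the edges $e$ with an end in $Z_j$, of $\hat c_e$ times the traffic of $j$ on $e$.

Fix an edge $e$ and one of its ends $u$. Since $j\in Z_j$, property (S) shows that the clients with $u\in Z_j$ have total demand less than $b$. Their access traffic on $e$ is therefore at most
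$$\min\Big\{b,\sum_ku_kx'^k_e\Big\}\le\sum_k\min\{u_k,b\}\,x'^k_e,$$
where we used the integrality of $x'$. Again by (S), their core traffic on $e$ is at most $\min\{U,b\}z'_e$. So each end of $e$ accounts for at most $\hat c_ew'_e$. □

The inequality of Lemma 6 is linear in $(x',y',z')$, so our fractional solution satisfies it. For that solution, each factor in parentheses is at least $1/2$. Hence $\sum_{j\text{ fine}}d_js(j)\le40\sum_e\hat c_ew_e$. The other clients contribute at most $528\Lambda c(w)$, by (8) and (9). Taking expectations proves (7), and with it part (a).

#### 2.4.2 Many Commodities

For $g\le2$, part (b) follows from part (a). Let $g\ge3$ and $\nu=\log n/\log(g-1)$. The grouping must be fixed before the LP is solved, whereas $\Psi$ depends on $y$. We use duality to remove this dependence.

The nondecreasing functions
$$\psi_j(t)=d_j\sum_ba_b\min\big\{\rho_b(j),\,c(j,r),\,\max\{t,\rho_U(j)\}\big\}$$
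depend only on the instance, and $\Psi(y)=\sum_j\psi_j(\theta_y(j))$. Consider the standard facility location LP with opening costs $\mu_i$ and connection costs $\psi_j(c_{ij})$. Let $y^*$ be the opening vector of an optimal solution, and let $\alpha\ge0$ be an optimal dual solution. The optimal value is $\alpha(D)$, and
$$\sum_j\big(\alpha_j-\psi_j(c_{ij})\big)^+\le\mu_i\qquad\forall i\in F.\tag{11}$$

Mendel and Naor [18, Theorem 3.2 and the proof of Lemma 2.1] construct a random set $Y\subseteq V$ with two properties. Each node lies in $Y$ with probability at least $n^{-1/\nu}=1/(g-1)$. Also, $Y$ always carries an ultrametric lying between $c$ and $\gamma c$, where $\gamma=128\nu$.

The union of $g-1$ independent samples contains each client with probability at least $1/2$. Fix samples for which the set $Q$ of covered clients has $\alpha(Q)\ge\alpha(D)/2$. Group the clients of $Q$ by the first sample containing them, and let $D\setminus Q$ be one more commodity. This defines $\mathcal A$.

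Now let $(x,y,z,\ell)$ be feasible for $\mathrm{LP}(\mathcal A,2)$, with cost $C$. In the facility location LP, at least half of the assignment of $j$ travels a distance of at least $\theta_{y+y^*}(j)$. Hence $\sum_i\mu_iy_i^*+\Psi(y+y^*)\le2\alpha(D)$. The vector $(x,y+y^*,z,\ell)$ still satisfies the assumptions of Sect. 2.2, so Lemma 3 gives
$$\mathrm{OPT}=O(C+\alpha(D))=O(C+\alpha(Q)).\tag{12}$$

To bound $\alpha(Q)$, we return to the original vector $y$. Since $y(B(j,\theta_y(j)))\ge1/2$, we have
$$\alpha_j\le\psi_j(\theta_y(j))+2\sum_iy_i\big(\alpha_j-\psi_j(c_{ij})\big)^+.$$
Summing over $Q$ and using (11), we obtain
$$\alpha(Q)\le2C+\sum_ba_b\sum_{j\in Q}d_js_b(j).\tag{13}$$

Fix $b$ and a commodity $A\subseteq Q$. Form the intersection graph of the balls $B(j,s(j)/(10\gamma))$ with $j\in A$ and $s(j)>0$. Give $A$ the family whose members are the unions of the balls in each component.

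These sets are disjoint, and they are small. Indeed, let $j_0$ maximize $s$ among the centers in a component. Adjacent centers of that component are at ultrametric distance at most $s(j_0)/5$, so all its centers are within this distance of $j_0$. The union therefore lies in $B(j_0,0.3\,s(j_0))$.

Give $D\setminus Q$ the empty family. Every $j\in Q$ has depth at least $s(j)/(10\gamma)$, so Lemma 4 yields $\sum_{j\in Q}d_js_b(j)\le40\gamma\,c(w^b)$. By (4), (12) and (13), we get $\mathrm{OPT}=O(\nu)\,C$. This completes the proof of Theorem 1.

## 3 A Matching Lower Bound

Throughout this section $n$ is large. We may assume $q\le n/2$, since otherwise the claimed bound is $\Omega(1)$. We now put $\nu=\lceil\log n/\log(n/q)\rceil$.

### 3.1 The Instance

Let $H_0$ be a 16-regular graph on $V=[n]$ whose nontrivial adjacency eigenvalues have absolute value at most 8. Such graphs exist by [10]. Its diameter is $O(\log n)$, and every set $S$ with $|S|\le n/2$ is left by at least $4|S|$ of its edges.

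Given permutations $\zeta_1,\dots,\zeta_{24}$ of $V$, let $H$ be the multigraph obtained by adding the edges $v\zeta_i(v)$ to $H_0$ and discarding loops. It has at most $32n$ edges and maximum degree at most 64. Let $\mathbf 1_H$ be its vector of edge multiplicities.

For a pseudometric $\omega$ on $V$, put $\bar\omega=\langle\omega,\mathbf 1_H\rangle/n$. The *classes* of $\omega$ are the maximal sets of nodes at mutual distance zero. Call $v$ *rich* if at least $\sqrt n$ nodes lie within $\omega$-distance $(2\nu-1)\bar\omega$ of $v$.

The next lemma says that every way of shrinking $H$ creates many shortcuts. Related results on mapping expanders into small metric spaces appear in [3, 7].

**Lemma 7** *The permutations can be chosen so that, for every $2\le q\le n/2$ and every pseudometric with at most $q$ classes, at least $n/2$ nodes are rich.*

*Proof* A *sketch* consists of a map $\pi:V\to[n]$, a graph on $[n]$ with at most $2n$ edges, and a value of $\nu\in[n]$. There are at most $n^{5n+1}$ sketches. Given one, let $N(v)$ be the set of nodes $u$ for which $\pi(u)$ is within $2\nu-1$ hops of $\pi(v)$. The sketch *predicts* the pair $(v,i)$ if $|N(v)|<\sqrt n$ and $\zeta_i(v)\in N(v)$.

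Choose the permutations independently and uniformly. Since $n!/(n-m)!\ge(n/3)^m$ for all $m\le n$, a given sketch predicts a given set of $m$ pairs with probability at most $(3/\sqrt n)^m$. The probability that some sketch predicts $11n$ pairs is therefore at most
$$n^{5n+1}\,2^{24n}\,(3/\sqrt n)^{11n}<1 .$$
Fix permutations for which this does not happen.

Now let $\omega$ have at most $q$ classes, and let $\pi$ send each node to its class. Call $(v,i)$ *short* if $\omega(v,\zeta_i(v))\le\bar\omega$. At most $n$ pairs are not short. The short pairs define a graph on the classes. By the greedy spanner construction [2], this graph has a subgraph with at most $q^{1+1/\nu}+q\le2n$ edges in which formerly adjacent classes are within $2\nu-1$ hops.

This subgraph gives a sketch in which all of $N(v)$ lies within $\omega$-distance $(2\nu-1)\bar\omega$ of $v$. So the sketch predicts every short pair whose node is not rich. If more than $n/2$ nodes were not rich, it would predict more than $12n-n=11n$ pairs. □

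Let $c$ be the shortest-path metric of $H$ with unit edge lengths, and let $r$ be any node. Take $D=F=V$, unit demands, $K=1$ and $u_1=\sigma_1=1$. Put $L=\lceil n^{1/4}\rceil$. The BBCFL instance has $\mu\equiv0$ and $M=L$. The BBFL instance has $\mu\equiv L$ and $M=0$.

**Lemma 8** *Both instances have $\mathrm{OPT}=\Omega(n\log n)$.*

*Proof* Opening and connecting $m$ facilities costs at least $L(m-1)$. This suffices if $m>n/(2\sqrt L)$. Otherwise put $t=\lfloor\log_{64}\sqrt L\rfloor$. At most $m\,64^t\le n/2$ clients are at distance less than $t$ from an open facility, and each of the others pays at least $t$. □

### 3.2 Proof of Theorem 2

Let $\mathcal A$ have at most $g$ commodities, and put $t=\lceil2+\frac12\log g\rceil$. Start a $t$-step random walk on $H_0$ from each client. Let $W^A_e$ be the expected number of traversals of $e$ by the walks from $A$. Define
$$\ell^A=4W^A+\Big(\frac1g+\frac{2\nu|A|}n\Big)\mathbf 1_H,\qquad x=\sum_A\ell^A,\qquad z=\frac{6\nu}L\mathbf 1_H+\frac1{\sqrt n}\mathbf 1_{\delta(r)},$$
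with $y_r=1$ and $y_v=1/L$ for $v\ne r$. We have
$$c(x)\le4tn+32(1+2\nu)n,\qquad L\,y(V)\le2n,\qquad L\,c(z)\le192\nu n+O(L\sqrt n\log n).$$
So this point costs $O((t+\nu)n)$ in both instances.

**Lemma 9** *If $|S|\le n/2$, then $(4W^A+\mathbf 1_H/g)(\delta(S))\ge|A\cap S|$.*

*Proof* Let $m=|A\cap S|$. If $|S|>gm$, the second term suffices by expansion. Otherwise the eigenvalue bound shows that the expected number of walks from $A\cap S$ that end in $S$ is at most
$$m|S|/n+2^{-t}\sqrt{m|S|}\le3m/4.$$
Hence $W^A(\delta(S))\ge m/4$. □

**Lemma 10** *The point $(x,y,z,\ell)$ is feasible for $\mathrm{LP}(\mathcal A,q)$.*

*Proof* Fix $\mathcal P$ with at most $q$ parts, and an inequality "linear form $\ge$ constant" that is valid for the $\mathcal P$-feasible vectors. We only consider vectors with $x=\sum_A\ell^A$, so we substitute for $x$. Let $p^A$ and $p^0$ be the resulting coefficient vectors of $\ell^A$ and $z$. They are nonnegative, because adding 1 to $z_e$, or to both $\ell^A_e$ and $x_e$, preserves $\mathcal P$-feasibility.

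Let $\omega_A$ and $\omega_0$ be the shortest-path distances in $G/\mathcal P$ under the lengths $p^A$ and $p^0$, viewed as pseudometrics on $V$. They have at most $q$ classes, and satisfy $\omega_A\le p^A$ and $\omega_0\le p^0$ on every edge.

We build a random $\mathcal P$-feasible vector. Open each $v$ independently with probability $y_v$, so that the $y$-terms of the form have the right expectation. It suffices to route each $A$ at expected $p^A$-length at most $\langle\omega_A,\ell^A\rangle$, and to build a core of expected $p^0$-length at most $\langle\omega_0,z\rangle$. The value of the form at our point is then at least its expected value at the random vector.

*Routing.* Let $\omega=\omega_A$, and let $h(v)$ be the $\omega$-distance from $v$ to the rich nodes. By Lemma 7, the sets $\{h>a\}$ with $a\ge0$ have at most $n/2$ nodes. Integrating Lemma 9 over them gives
$$\sum_{j\in A}h(j)\le\langle\omega,\,4W^A+\mathbf 1_H/g\rangle .$$
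Since $H$ is connected, every node is within $\omega$-distance $n\bar\omega$ of $r$. So the expected distance from a rich node to the nearest open facility is at most
$$(2\nu-1)\bar\omega+\exp(-\sqrt n/L)\,n\bar\omega\le2\nu\bar\omega .$$
Send each client of $A$ along a shortest path of $G/\mathcal P$ to an open facility. The expected total length is at most $\sum_{j\in A}h(j)+2\nu|A|\bar\omega\le\langle\omega,\ell^A\rangle$.

*Core.* Now let $\omega=\omega_0$, define $h$ accordingly, and put $\Delta=(2\nu-1)\bar\omega$. Integrating the expansion bound over the sets $\{h>a\}$ gives $\sum_vh(v)\le n\bar\omega/4$.

Choose a maximal set of rich nodes, called *hubs*, whose closed $\omega$-balls of radius $\Delta$ are disjoint. There are at most $\sqrt n\le n/L$ hubs, and every rich node is within $2\Delta$ of one. Join each open facility other than $r$ to a nearest hub, and join each hub to $r$. The distance from a hub to $r$ is at most $\Delta$ plus the average of $\omega(u,r)$ over its ball. The expected total length is therefore at most
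$$\frac{n\bar\omega/4+2\Delta n}L+\frac{\Delta n}L+\frac1{\sqrt n}\sum_u\omega(u,r)\le\langle\omega,z\rangle .\qquad\square$$

By Lemmas 8 and 10, the gap is $\Omega(\log n/(t+\nu))$. Since $t=O(\log2g)$ and $\nu=O(\log n/\log(n/q))$, this is the claimed bound.

For the single-sink version, take $F=\{r\}$ with $\mu_r=0$, and add a second cable type with $u_2=n$ and $\sigma_2=L$. Consider the affine map that keeps the variables of type 1, sets $x^2=z$ and $\ell^A_{e;2}=|A|z_e$, opens only $r$, and installs no core. It takes $\mathcal P$-feasible vectors to $\mathcal P$-feasible vectors, because the traffic can continue to $r$ along the former core. Hence it takes our point to a feasible point of cost $O((t+\nu)n)$.

On the other hand, consider an integral solution, and let $m$ count $r$ and the nodes incident with cables of type 2. These cables cost at least $L(m-1)/2$, and every client reaches one of the $m$ nodes on cables of type 1. So the proof of Lemma 8 applies. This completes the proof of Theorem 2.

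## 4 Decomposable Metrics

*Proof of Theorem 3* Take a feasible solution of $\mathrm{LP}(\{D\},2)$. Fix $b$, and use the notation of Sect. 2.3. For each integer $i$, draw a partition of diameter at most $2^{i-2}$ as in the definition of decomposability. Keep the sets that contain a node $v$ with $2^i\le s(v)<2^{i+1}$.

A kept set is small, and the values of $s$ on it lie in $[\frac34 2^i,\frac94 2^i)$. So the sets kept for even $i$ are pairwise disjoint, as are those kept for odd $i$. With probability at least $1/2$, a client $j$ has depth at least $s(j)/(8\beta)$ in one of these two families.

Applying Lemma 4 to each family and taking expectations gives $\sum_jd_js(j)\le128\beta\,c(w)$. By (4) we get $\Psi(y)\le256\beta C$, and Lemma 3 finishes the proof. □

A graph on $m-1$ nodes has no complete minor on $m$ nodes, and a metric on $2^m$ points has doubling dimension at most $m$. So Theorem 2 shows that the bounds $O(\log m)$ and $O(m)$ for these two classes are tight.

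## 5 Conclusions

We have determined, up to a constant factor, how much partition inequalities and commodities strengthen aggregated formulations of buy-at-bulk facility location. On general metrics, a constant gap requires linearly many parts or polynomially many commodities, and either suffices. On planar networks, a single commodity with cut-set inequalities is enough.

Our relaxations use undirected loads. We do not know whether the lower bound survives when the shrunk networks may also generate inequalities in directed arc-flow variables. The grouping in Theorem 1(b) depends on the demands and prices, and it would be interesting to know whether one that depends only on the metric can do as well for every $g$.
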